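# The subdifferential of the Moreau envelope without uniform Gâteaux differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani, Thibault and Zagrodny computed the Clarke subdifferential of the Moreau envelope from an approximate proximal mapping, assuming that the norm is uniformly Gâteaux differentiable. We treat Banach spaces whose dual norm is only weak\* locally uniformly rotund, and proper functions with a suitable quadratic minorant. The same mapping, evaluated at nearby points, then gives both the Clarke subdifferential and Ioffe's approximate subdifferential at every point, and the original formula holds on a residual set. Each of these conclusions, required for all such functions, characterizes this class of norms. In an arbitrary normed space we obtain the optimal bound for the error in the original formula. Finally, answering a question of the same authors, we show that every infinite-dimensional Banach space with uniformly Gâteaux differentiable norm contains a nonconvex closed set whose squared distance function is everywhere strictly Hadamard differentiable.

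*Keywords:* Moreau envelope; Clarke subdifferential; Approximate subdifferential; Weak\* locally uniformly rotund norm; Generic differentiability; Distance function

## 1. Introduction

In the early 1960s J.J. Moreau [21] showed that a proper lower semicontinuous convex function $f$ on a Hilbert space is regularized by its envelope

$$e_\lambda f(x):=\inf_{z\in X}\,[f(z)+g(x-z)],\qquad g:=\frac1{2\lambda}\|\cdot\|^2,$$

and that the gradient of the envelope is the gradient of $g$ at $x-z$, where $z$ is the minimizer. For a nonconvex function on a normed space $X$, the envelope need not be differentiable and minimizers need not exist. One then tries to compute the subdifferential from approximate minimizers.

A. Jourani, L. Thibault and D. Zagrodny [17] did this with the set $E(x)$ of weak\* limit points of subgradients of $g$ at $y-z$, as $y\to x$ and $f(z)+g(y-z)\to e_\lambda f(x)$; see (3.1). Call $f$ *admissible* if it is proper and $f+\alpha\|\cdot\|^2$ is bounded below for some $\alpha\in[0,\frac1{2\lambda}[$. Their main result [17, Theorem 3.2] says that, for admissible $f$ and a uniformly Gâteaux differentiable norm, $-e_\lambda f$ is Clarke directionally subregular and

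$$\partial_C e_\lambda f(x)=\overline{\mathrm{co}}^*E(x)\quad\text{for all }x\in X. \tag{1.1}$$

Under the same hypothesis on the norm, distance functions had been studied by L. Zajíček [27] and by J.M. Borwein, S.P. Fitzpatrick and J.R. Giles [4], and envelopes with densely attained infima by R. Cibulka and M. Fabian [8].

The exact formulas that we know for other norms depend on the existence of minimizers. Borwein and Giles [5] treated distance functions in smooth reflexive spaces with the Kadec–Klee property, where nearest points exist generically by a theorem of K.S. Lau [20]. S. Dutta [11] assumed dense existence of nearest points in a smooth locally uniformly rotund space; see also [8,23]. Related results on generic differentiability and minimal subdifferentials are in [2,6,12,28], and estimates for general infimal convolutions are in [22].

This paper has three purposes. The first is to replace uniform Gâteaux differentiability by the weaker condition that the dual norm be weak\* locally uniformly rotund. For a Banach space with this property and any admissible $f$, Theorem 3.2 shows that (1.1) holds on a residual set and that, at every point $x$,

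$$(e_\lambda f)^o(x;h)=\limsup_{y\to x}\ \min_{p\in E(y)}\langle p,h\rangle\quad\text{for all }h\in X. \tag{1.2}$$

No attainment, reflexivity or Asplund property is needed. The theorem also computes Ioffe's nonconvex subdifferential, and it generates the Clarke subdifferential from *norm* limits of subgradients of $g$ along minimizing sequences. These two statements refine (1.1) even for uniformly Gâteaux differentiable norms. The condition on the dual norm is necessary for each of these conclusions. The proof is a category argument in the graph of the subdifferential, and its main step works in every Banach space.

The second purpose is to measure the failure of (1.1) at an individual point. Theorem 4.1 gives the optimal bound in every normed space, and [17, Theorem 3.2] is the case in which the bound vanishes. It follows that (1.1) holds at all points for all admissible $f$ only if the norm is uniformly Gâteaux differentiable, so the formula has to change in any larger class. The essential directional smoothness obtained in [17, Theorem 3.7] does not extend to a larger class either.

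The third purpose is to settle a question raised in [17, Section 4]: in a Banach space with uniformly Gâteaux differentiable norm, must a closed set $S$ be convex if $\partial_C d_S^2$ is everywhere single-valued? By Theorem 5.1, this is true exactly when the space is finite-dimensional.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real normed space with closed unit ball $\mathbb B_X$, and $\lambda>0$ is fixed. Open and closed balls are denoted by $B(x,\delta)$ and $B[x,\delta]$. We give $X\times X^*$ the product of the norm and weak\* topologies, and write $\pi$ for its projection onto $X$. A set is *residual* if it contains a countable intersection of dense open sets. For $T:X\rightrightarrows X^*$ and $Q\subset X$ we use the topological upper limit

$$\operatorname*{Lim\,sup}_{Q\ni y\to x}T(y):=\bigcap_{\delta>0}\mathrm{cl}_{w^*}\bigcup_{y\in Q\cap B(x,\delta)}T(y),$$

omitting $Q$ when $Q=X$.

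Let $F:X\to\mathbb R$ be locally Lipschitz. Its lower Dini and Clarke derivatives are

$$d^-F(x;h):=\liminf_{t\downarrow0}\frac{F(x+th)-F(x)}t,\qquad F^o(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{F(y+th)-F(y)}t .$$

The function $F^o(\cdot;h)$ is upper semicontinuous, and $F^o(x;\cdot)$ is the support function of the Clarke subdifferential $\partial_CF(x)$. This set is a singleton exactly when $F$ is strictly Hadamard differentiable at $x$, and its element is then the derivative $D_HF(x)$; see [9].

Now let $X$ be a Banach space. For a finite-dimensional subspace $Y$ put

$$\partial^-_YF(y):=\{p\in X^*:\ \langle p,k\rangle\le d^-F(y;k)\ \text{ for all }k\in Y\}.$$

Ioffe's *approximate subdifferential* is

$$\partial_AF(x):=\bigcap_{\dim Y<\infty}\ \operatorname*{Lim\,sup}_{y\to x}\partial_Y^-F(y).$$

We need two of its properties [15,16].

- **(I1)** The set $\partial_AF(x)$ is nonempty and weak\* compact, and $\partial_CF(x)=\overline{\mathrm{co}}^*\partial_AF(x)$.
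- **(I2)** If $\varphi$ is convex and Lipschitz and $F+\varphi$ has a local minimum at $x$, then $0\in\partial_AF(x)+\partial\varphi(x)$.

The graph $\Gamma_F$ of $\partial_AF$ is closed by definition. Over a small closed ball it is a closed subset of the product of a complete metric space and a compact Hausdorff space, hence Čech-complete. Therefore $\Gamma_F$ and its open subsets are Baire spaces.

The conjugate of $g$ is $g^*=\frac\lambda2\|\cdot\|^2$. The function

$$\Phi(u,p):=g(u)+g^*(p)-\langle p,u\rangle\ \ge\ \frac1{2\lambda}\big(\|u\|-\lambda\|p\|\big)^2 \tag{2.1}$$

is Lipschitz on bounded sets and vanishes exactly when $p\in\partial g(u)$. The Brøndsted–Rockafellar theorem [7] gives:

- **(BR)** If $X$ is complete and $\Phi(u,p)\le\varepsilon$, there are $u'\in X$ and $b\in\partial g(u')$ with $\|u'-u\|\le\sqrt\varepsilon$ and $\|b-p\|\le\sqrt\varepsilon$.

**Definition 2.1.** The dual norm is *weak\* locally uniformly rotund* ($w^*$-LUR) if, for $p,p_n\in X^*$, the conditions $\|p_n\|\to\|p\|$ and $\|p+p_n\|\to2\|p\|$ imply $p_n\xrightarrow{w^*}p$.

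Such a dual norm is strictly convex, so $\partial g$ is single-valued. We use the definition through the following variant of Šmulyan's test.

**Lemma 2.1.** *Let $X$ be a Banach space. The dual norm is $w^*$-LUR if and only if $b_n\xrightarrow{w^*}p$ whenever $\Phi(u_n,p)\to0$ and $b_n\in\partial g(u_n)$.*

**Proof.** Let $\Phi(u_n,p)\to0$ and $b_n\in\partial g(u_n)$. By (2.1), $\|u_n\|\to\lambda\|p\|$, $\|b_n\|\to\|p\|$ and $\langle p+b_n,u_n\rangle\to2\lambda\|p\|^2$. Hence $\|p+b_n\|\to2\|p\|$, which proves necessity.

Conversely, let $\|p_n\|\to\|p\|$ and $\|p+p_n\|\to2\|p\|$. Choose $u_n$ of norm $\lambda\|p\|$ with $\langle p+p_n,u_n\rangle\to2\lambda\|p\|^2$. Then $\Phi(u_n,p)\to0$ and $\Phi(u_n,p_n)\to0$. By (BR) there are $b_n\in\partial g(u_n')$ with $\|u_n'-u_n\|\to0$ and $\|b_n-p_n\|\to0$. Since $\Phi(u_n',p)\to0$, we get $b_n\xrightarrow{w^*}p$, and so $p_n\xrightarrow{w^*}p$. □

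**Remark 2.1.** A norm is uniformly Gâteaux differentiable exactly when its dual is weak\* uniformly rotund [10, Theorem II.6.7], which implies $w^*$-LUR. The dual norm of a smooth reflexive Kadec–Klee space is also $w^*$-LUR, because the sequences $\{u_n\}$ in Lemma 2.1 are then relatively compact. Thus Definition 2.1 covers both settings recalled in the introduction.

It covers more, even up to renorming. Every weakly compactly generated Banach space has an equivalent norm with $w^*$-LUR dual [24]. On the other hand, some reflexive space $Z$ has no equivalent uniformly Gâteaux differentiable norm [19]. A suitable renorming of $Z\oplus\ell_1$ therefore belongs to our class, although this space is not Asplund and has no equivalent uniformly Gâteaux differentiable norm.

## 3. Subdifferentials of the Moreau envelope

For an admissible $f$ we write $F:=e_\lambda f$ and

$$R(x,\varepsilon):=\{y-z:\ \|y-x\|\le\varepsilon,\ \ f(z)+g(y-z)\le F(x)+\varepsilon\},\qquad\varepsilon>0 .$$

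By [17, Proposition 3.3], in any normed space these sets are nonempty and bounded, and $F$ is Lipschitz on bounded sets. Put

$$E(x):=\bigcap_{\varepsilon>0}\mathrm{cl}_{w^*}\,\partial g\big(R(x,\varepsilon)\big),\qquad E^s(x):=\bigcap_{\varepsilon>0}\mathrm{cl}_{\|\cdot\|}\,\partial g\big(R(x,\varepsilon)\big). \tag{3.1}$$

The first set is the set $E_{\lambda,X}f(x)$ of [17]. The second is a subset of it, possibly empty. We also put

$$M(x;h):=\sup_{p\in E(x)}\langle p,h\rangle,\qquad r(x):=\lim_{\varepsilon\downarrow0}\ \sup_{u\in R(x,\varepsilon)}\|u\| .$$

A *displacement sequence at $x$* is a sequence $u_n\in R(x,\varepsilon_n)$ with $\varepsilon_n\to0$. Directly from the definition,

$$R(y,\varepsilon)\subset R(x,2\varepsilon)\quad\text{if }\|x-y\|\le\varepsilon\text{ and }|F(x)-F(y)|\le\varepsilon. \tag{3.2}$$

We first collect some elementary facts. The argument for (c) is the one used for [17, (3.18)].

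**Proposition 3.1.** *Let $X$ be a normed space, $f$ admissible and $x,h\in X$.*

(a) *If $\{u_n\}$ is a displacement sequence at $x$, so is every $\{u_n'\}$ with $\|u_n'-u_n\|\to0$. Moreover, for every bounded sequence $\{v_n\}$,*

$$F(x+v_n)-F(x)\le g(u_n+v_n)-g(u_n)+o(1). \tag{3.3}$$

(b) *The set $E(x)$ is nonempty, weak\* compact and equal to $\operatorname{Lim\,sup}_{y\to x}E(y)$. A weak\* open set containing $E(x)$ contains $E(y)$ for all $y$ near $x$. The number $M(x;h)$ is the largest possible limit of $\langle b_n,h\rangle$, where $b_n\in\partial g(u_n)$ and $\{u_n\}$ is a displacement sequence at $x$.*

(c) *$F^o(x;h)\le M(x;h)$. Consequently $\partial_CF(x)\subset\overline{\mathrm{co}}^*E(x)$.*

(d) *If $F$ is $K$-Lipschitz near $x$, then $r(x)\le\lambda K$ and $E(x)\subset K\mathbb B_{X^*}$.*

(e) *If $X$ is complete, then $p\in E^s(x)$ if and only if $\Phi(u_n,p)\to0$ for some displacement sequence $\{u_n\}$ at $x$.*

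**Proof.** (a) Write $u_n=y_n-z_n$ as in the definition of $R(x,\varepsilon_n)$. For the first assertion, replace $y_n$ by $y_n+u_n'-u_n$ and use that $g$ is Lipschitz on bounded sets. For the second, note that

$$F(y_n+v_n)\le f(z_n)+g(u_n+v_n)\le F(x)+\varepsilon_n+g(u_n+v_n)-g(u_n)$$

and that $F(y_n+v_n)-F(x+v_n)\to0$.

(b) The sets whose intersection is $E(x)$ are nonempty, weak\* compact and nested. Hence every weak\* open set containing $E(x)$ contains one of them. By (3.2), each of them contains $E(y)$ for all $y$ near $x$. All the assertions follow.

(c) Let $x_n\to x$ and $t_n\downarrow0$. Choose $z_n$ with $f(z_n)+g(x_n-z_n)\le F(x_n)+t_n^2$. By (a), $u_n:=x_n+t_nh-z_n$ is a displacement sequence at $x$. For $b_n\in\partial g(u_n)$ we have $F(x_n+t_nh)-F(x_n)\le t_n\langle b_n,h\rangle+t_n^2$. Now apply (b).

(d) Take a displacement sequence with $\|u_n\|\to r(x)$. For small $s>0$, (3.3) with $v_n=-su_n$ gives $(2s-s^2)r(x)^2/(2\lambda)\le Ks\,r(x)$. Hence $r(x)\le\lambda K$. The inclusion follows because the elements of $\partial g(u)$ have norm $\|u\|/\lambda$.

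(e) By definition, $p\in E^s(x)$ means that $\|b_n-p\|\to0$ for some displacement sequence $\{u_n\}$ at $x$ and some $b_n\in\partial g(u_n)$. This implies $\Phi(u_n,p)\to0$. The converse follows from (BR) and (a). □

Next we need a mean value inequality. As in the approximate mean value theorem of D. Zagrodny [26], it comes from minimizing an auxiliary function near a segment. Here the subgradient must also stay in a prescribed open part of the graph.

**Lemma 3.1.** *Let $F$ be a locally Lipschitz function on a Banach space $X$, and let $W$ be a nonempty open subset of $\Gamma_F$. There are $y\in\pi(W)$ and $s_0>0$ such that*

$$F(y+v)-F(y)\ge\inf_{(x,p)\in W}\langle p,v\rangle\quad\text{whenever }\|v\|\le s_0 .$$

**Proof.** Fix $(x_0,p_0)\in W$. Choose an open ball $V\ni x_0$ on which $F$ is $K$-Lipschitz, a finite-dimensional subspace $Y$ and $\eta>0$ such that $W$ contains every $(x,p)\in\Gamma_F$ with $x\in V$ and $\|(p-p_0)|_Y\|\le2\eta$. Define a sublinear function on $Y$ by $q(k):=2\eta\|k\|-\langle p_0,k\rangle$.

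*Claim.* Suppose that $x\in V$, $v\in X$, $a\in\mathbb R$ and $\rho>0$ satisfy

$$F(x+k-tv)-F(x)+q(k)+ta\ge0\quad\text{for all }(k,t)\in C:=\rho\mathbb B_Y\times[0,\rho]. \tag{3.4}$$

Then there is $p$ with $(x,p)\in W$ and $\langle p,v\rangle\le a$.

To see this, decrease $\rho$ so that all the points $x+k-tv$ lie in $V$, and consider the convex Lipschitz function

$$\varphi(x'):=\min_{(k,t)\in C}\big[K\|x'-(x+k-tv)\|+q(k)+ta\big].$$

By (3.4), $F+\varphi\ge F(x)$ on $V$, while $\varphi(x)\le0$. So $\varphi(x)=0$ and $x$ minimizes $F+\varphi$ on $V$. By (I2) there is $p\in\partial_AF(x)$ with $-p\in\partial\varphi(x)$. Thus

$$-\langle p,k-tv\rangle\le\varphi(x+k-tv)\le q(k)+ta\quad\text{on }C.$$

Taking $t=0$ gives $\|(p-p_0)|_Y\|\le2\eta$, and taking $k=0$ gives $\langle p,v\rangle\le a$. The claim is proved.

By the definition of $\partial_AF(x_0)$, there are $y\in V$ and $p_1\in\partial_Y^-F(y)$ with $\|(p_1-p_0)|_Y\|<\eta/2$. For a Lipschitz function on a finite-dimensional space, Dini subgradients are Fréchet subgradients. Hence there is $\delta>0$ such that $B[y,2\delta]\subset V$ and

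$$F(y+k)-F(y)+q(k)\ge\eta\|k\|\quad\text{for all }k\in\delta\mathbb B_Y. \tag{3.5}$$

The claim with $x=y$, $v=0$ and $a=0$ shows that $y\in\pi(W)$.

Put $s_0:=\min\{\delta,\eta\delta/(2K+1)\}$. Let $0<\|v\|\le s_0$, and take any $a$ with $F(y+v)-F(y)<a\le(K+1)\|v\|$. Let $(\bar k,\bar t)$ minimize

$$\psi(k,t):=F(y+k+tv)-F(y)+q(k)-ta$$

over the compact set $\delta\mathbb B_Y\times[0,1]$. The minimum is negative, since $\psi(0,1)<0$. By (3.5) we have $\psi(k,0)\ge0$, and also $\psi(k,t)\ge\eta\delta-(2K+1)\|v\|\ge0$ when $\|k\|=\delta$. Therefore $\bar t>0$ and $\|\bar k\|<\delta$.

For small $k\in Y$ and small $t\ge0$ we thus have $\psi(\bar k+k,\bar t-t)\ge\psi(\bar k,\bar t)$. Since $q$ is subadditive, this gives (3.4) at $x:=y+\bar k+\bar tv\in V$. By the claim, the infimum in the lemma is at most $a$. Let $a$ decrease to $F(y+v)-F(y)$. □

The following proposition is the main step. Selecting, by a category argument, functionals that norm minimizing sequences is an idea from Lau's theorem [20]; see also [3]. We apply the argument in $\Gamma_F$ instead of $X$, and we allow the sequences to be confined to a prescribed set $U$.

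**Proposition 3.2.** *Let $X$ be a Banach space, $f$ admissible, and $W_0$ a nonempty open subset of $\Gamma_F$. Suppose that $U\subset X$ contains a displacement sequence at each point of $\pi(W_0)$. Then, for all $(x,p)$ in a residual subset of $W_0$, the set $U$ contains a displacement sequence $\{u_n\}$ at $x$ with $\Phi(u_n,p)\to0$.*

**Proof.** For $\varepsilon>0$, let $G_\varepsilon$ be the set of $(x,p)\in W_0$ such that $\Phi(u,p)<2\varepsilon$ for some $u\in U\cap R(x,2\varepsilon)$. It suffices to show that the interior of $G_\varepsilon$ meets each nonempty open set $W_1\subset W_0$, since $\bigcap_nG_{1/n}$ is then the required residual set.

Shrinking $W_1$, we may assume that $\pi(W_1)$ and $F(\pi(W_1))$ have diameter at most $\varepsilon$. The number $c:=\sup\{g^*(p):(x,p)\in W_1\}$ is finite. Since $g^*$ is the conjugate of $g$, there is $w\in X$ for which the open set

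$$W:=\{(x,p)\in W_1:\ \langle p,w\rangle-g(w)>c-\varepsilon\}$$

is nonempty. Let $y\in\pi(W)$ and $s_0$ be given by Lemma 3.1. Take a displacement sequence $\{u_n\}\subset U$ at $y$, and $s\in]0,1]$ with $s\|w-u_n\|\le s_0$ for all $n$. By (3.3) and the convexity of $g$,

$$F\big(y+s(w-u_n)\big)-F(y)\le s\big(g(w)-g(u_n)\big)+o(1).$$

Fix $n$ so large that $u:=u_n\in R(y,\varepsilon)$ and the error term is less than $s\varepsilon$. By Lemma 3.1, the open set

$$W':=\{(x,p)\in W:\ \langle p,w-u\rangle<g(w)-g(u)+\varepsilon\}$$

is nonempty. For $(x,p)\in W'$ we have $u\in R(x,2\varepsilon)$ by (3.2), and

$$\langle p,u\rangle-g(u)>\langle p,w\rangle-g(w)-\varepsilon>c-2\varepsilon\ge g^*(p)-2\varepsilon .$$

Hence $W'\subset G_\varepsilon$. □

The choice $U=X$ already gives a result with no hypothesis on the norm.

**Theorem 3.1.** *Let $X$ be a Banach space and $f$ admissible. Then $p\in E^s(x)$ for all $(x,p)$ in a residual subset of $\Gamma_F$, and*

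$$\partial_AF(x)\subset\operatorname*{Lim\,sup}_{y\to x}E^s(y)\subset E(x)\quad\text{for all }x\in X. \tag{3.6}$$

**Proof.** The first assertion follows from Proposition 3.2, with $U=X$ and $W_0=\Gamma_F$, and Proposition 3.1(e). Residual subsets of the Baire space $\Gamma_F$ are dense, which gives the first inclusion. The second follows from Proposition 3.1(b). □

This controls one displacement sequence at a point. When the dual norm is $w^*$-LUR, another choice of $U$ controls all of them.

**Proposition 3.3.** *Let $X$ be a Banach space with $w^*$-LUR dual norm and $f$ admissible. Let $V\subset X$ be open and $O\subset X^*$ weak\* open. If $V\times O$ meets $\Gamma_F$, then there is a nonempty open set $V'\subset V$ with $E(y)\subset O$ for all $y\in V'$.*

*Consequently, if $Q$ is dense in a neighborhood of $x$ and $\sigma(y)\in E(y)$ for all $y\in Q$, then*

$$\partial_AF(x)\subset\operatorname*{Lim\,sup}_{Q\ni y\to x}\{\sigma(y)\}. \tag{3.7}$$

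**Proof.** For $h\in X$ and $\eta>0$ put

$$\Omega(h,\eta):=\{x\in X:\ M(x;h)+M(x;-h)<\eta\}.$$

This is the set where $\langle\cdot,h\rangle$ oscillates by less than $\eta$ on $E(x)$. It is open by Proposition 3.1(b). We show that the part of $\Gamma_F$ lying over it is dense in $\Gamma_F$.

Otherwise there is a nonempty open $W_0\subset\Gamma_F$ with $\pi(W_0)\cap\Omega(h,\eta)=\emptyset$. Shrinking $W_0$, we may assume that $|\langle p,h\rangle-c|<\eta/4$ on $W_0$ for some constant $c$. Let

$$U:=\{u\in X:\ |\langle b,h\rangle-c|>\eta/3\text{ for some }b\in\partial g(u)\}.$$

If $y\in\pi(W_0)$, then $M(y;h)\ge c+\eta/2$ or $M(y;-h)\ge-c+\eta/2$. So $U$ contains a displacement sequence at $y$, by Proposition 3.1(b). Since $W_0$ is a Baire space, Proposition 3.2 gives $(x,p)\in W_0$ and $u_n\in U$ with $\Phi(u_n,p)\to0$. Lemma 2.1 now yields $|\langle p,h\rangle-c|\ge\eta/3$, a contradiction.

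Let $(x_0,p_0)\in\Gamma_F\cap(V\times O)$. Choose $h_1,\dots,h_m$ and $\eta>0$ such that $O$ contains every $b$ with $\max_i|\langle b-p_0,h_i\rangle|<2\eta$. A finite intersection of dense open subsets of $\Gamma_F$ is dense. Hence there is $(x_1,p_1)\in\Gamma_F$ with

$$x_1\in V\cap\bigcap_{i}\Omega(h_i,\eta),\qquad\max_i|\langle p_1-p_0,h_i\rangle|<\eta .$$

By (3.6), $p_1\in E(x_1)$, and so $E(x_1)\subset O$. By Proposition 3.1(b) this inclusion persists on a neighborhood $V'\subset V$ of $x_1$.

For (3.7), let $p\in\partial_AF(x)$. Apply the first assertion to small neighborhoods $V$ of $x$ and $O$ of $p$, and note that $V'$ meets $Q$. □

The converse statements will use the following construction.

**Lemma 3.2.** *Let $X$ be a normed space and $h\ne0$. Let $\{u_n\}$ be bounded, $b_n\in\partial g(u_n)$ and $\langle b_n,h\rangle\to a$. There is a concave Lipschitz function $f$ for which $\{u_n\}$ is a displacement sequence at $0$, $r(0)=\limsup_n\|u_n\|$, and*

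$$F(x+th)=F(x)+at\quad\text{for all }x\in X,\ t\in\mathbb R. \tag{3.8}$$

**Proof.** Choose $c_n\in X^*$ with $\|c_n-b_n\|\to0$ and $\langle c_n,h\rangle=a$. Put

$$f(z):=\inf_n\big[\langle c_n,z\rangle+g^*(c_n)+1/n\big].$$

Exchanging two infima gives $F(x)=\inf_n[\langle c_n,x\rangle+1/n]$. This proves (3.8) and $F(0)=0$. Since

$$f(-u_n)+g(u_n)\le\Phi(u_n,c_n)+1/n\to0,$$

$\{u_n\}$ is a displacement sequence at $0$, and $r(0)\ge\limsup_n\|u_n\|$. For each $N$, the indices $n<N$ do not affect $F$ near $0$. So Proposition 3.1(d) gives $r(0)\le\lambda\limsup_n\|c_n\|=\limsup_n\|u_n\|$. □

We can now prove the main theorem. Put

$$D_f:=\{y\in X:\ E(y)=E^s(y)\text{ and this set is a singleton}\}.$$

By Proposition 3.1(c) and (I1), if $X$ is complete and $y\in D_f$, then $F$ is strictly Hadamard differentiable at $y$ and

$$\partial_AF(y)=\partial_CF(y)=E(y)=\{D_HF(y)\}. \tag{3.9}$$

**Theorem 3.2.** *Let $X$ be a Banach space and $\lambda>0$. The following assertions are equivalent.*

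(a) *The dual norm is $w^*$-LUR.*

(b) *For every admissible $f$, the set $D_f$ is residual in $X$, and for every dense subset $Q$ of $D_f$,*

$$\partial_Ae_\lambda f(x)=\operatorname*{Lim\,sup}_{Q\ni y\to x}E(y)\quad\text{for all }x\in X.$$

(c) *For every admissible $f$ and every dense subset $Q$ of $X$,*

$$(e_\lambda f)^o(x;h)=\limsup_{Q\ni y\to x}\ \min_{p\in E(y)}\langle p,h\rangle\quad\text{for all }x,h\in X.$$

(d) *For every admissible $f$,*

$$\partial_Ce_\lambda f(x)=\overline{\mathrm{co}}^*\operatorname*{Lim\,sup}_{y\to x}E^s(y)\quad\text{for all }x\in X.$$

(e) *For every admissible $f$, the equality $\partial_Ce_\lambda f(x)=\overline{\mathrm{co}}^*E(x)$ holds at some point $x$.*

**Proof.** (a) ⇒ (b). Let $G$ be a dense open subset of $\Gamma_F$, and $V_0$ a nonempty open subset of $X$. Since $\partial_AF$ has nonempty values, there are an open set $V\subset V_0$ and a weak\* open set $O$ with $\emptyset\ne\Gamma_F\cap(V\times O)\subset G$. By Proposition 3.3 and (3.6), $\{y\}\times\partial_AF(y)\subset G$ for all $y$ in a nonempty open subset of $V$. So this inclusion holds on a dense open subset of $X$. Applying this to countably many dense open sets given by Theorem 3.1, we obtain

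$$\emptyset\ne\partial_AF(y)\subset E^s(y)\quad\text{for all $y$ in a residual subset of }X. \tag{3.10}$$

Next we show that $E$ is single-valued on a residual set, by the argument of P.S. Kenderov [18] for monotone operators. Let $\varepsilon>0$ and let $V$ be an open ball. Put

$$c:=\sup\{\|p\|:\ p\in\partial_AF(y),\ y\in V\}.$$

By (I1) and Lebourg's mean value theorem [9, Theorem 2.3.7], $F$ is $c$-Lipschitz on $V$. So $E(y)\subset c\,\mathbb B_{X^*}$ on $V$, by Proposition 3.1(d). Choose a unit vector $h$ such that $V\times O$ meets $\Gamma_F$, where $O:=\{p:\langle p,h\rangle>c-\varepsilon\}$. By Proposition 3.3, for all $y$ in a nonempty open subset of $V$,

$$c-\varepsilon<\|b\|\le c\quad\text{for all }b\in\mathrm{co}\,E(y).$$

Thus the norm oscillates by at most $\varepsilon$ on $\mathrm{co}\,E(y)$ for all $y$ in a dense open set. It is therefore constant on $\mathrm{co}\,E(y)$ for all $y$ in a residual set, and there $E(y)$ is a singleton by strict convexity. Together with (3.10), this shows that $D_f$ is residual.

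In the formula of (b), the inclusion $\subset$ is (3.7). The reverse inclusion follows from (3.9) and the closedness of $\Gamma_F$.

(a) ⇒ (c). By Proposition 3.1(c),

$$\min_{p\in E(y)}\langle p,h\rangle=-M(y;-h)\le-F^o(y;-h)\le F^o(y;h). \tag{3.11}$$

Upper semicontinuity of $F^o(\cdot;h)$ gives the inequality $\ge$ in (c). Conversely, let $c<F^o(x;h)$. By (I1), the set $O:=\{p:\langle p,h\rangle>c\}$ meets $\partial_AF(x)$. By Proposition 3.3, every neighborhood of $x$ contains a point $y\in Q$ with $E(y)\subset O$. This gives the inequality $\le$.

(a) ⇒ (d). The inclusion $\subset$ follows from (I1) and (3.6). Since $\partial_CF$ has closed graph and convex values, it remains to prove $E^s(y)\subset\partial_CF(y)$.

Let $p\in E^s(y)$, and take a displacement sequence at $y$ with $\Phi(u_n,p)\to0$. Fix $h\in X$ and $t_k\downarrow0$. By (3.3) there are $n_k\ge k$ such that, for $b_k\in\partial g(u_{n_k}-t_kh)$,

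$$F(y)-F(y-t_kh)\ge g(u_{n_k})-g(u_{n_k}-t_kh)-t_k^2\ge t_k\langle b_k,h\rangle-t_k^2 .$$

As $\Phi(u_{n_k}-t_kh,p)\to0$, Lemma 2.1 gives $b_k\xrightarrow{w^*}p$. Hence $F^o(y;h)\ge\langle p,h\rangle$ for every $h$, that is, $p\in\partial_CF(y)$.

(b) ⇒ (e) follows from (3.9).

Finally suppose that (a) fails. We show that (c), (d) and (e) all fail. By Lemma 2.1, after passing to a subsequence, we have $p\in X^*$, $h\in X$, a bounded sequence $\{u_n\}$ and $b_n\in\partial g(u_n)$ such that

$$\Phi(u_n,p)\to0,\qquad\langle b_n,h\rangle\to a<\langle p,h\rangle .$$

Take first $f:=\langle p,\cdot\rangle$. Then $F=f-g^*(p)$ and $f(x-u_n)+g(u_n)=F(x)+\Phi(u_n,p)$. So $\{u_n\}$ is a displacement sequence at every $x$, and

$$\min_{b\in E(x)}\langle b,h\rangle\le a<\langle p,h\rangle,\qquad\partial_CF(x)=\{p\}\quad\text{for all }x\in X.$$

Thus (c) and (e) fail. Take next the function $f$ of Lemma 3.2. Then $p\in E^s(0)$ by Proposition 3.1(e), whereas $F^o(0;h)=a<\langle p,h\rangle$ by (3.8). Thus (d) fails. □

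**Remark 3.1.** The implication (a) ⇒ (c) holds in every normed space. Extend $f$ by $+\infty$ to the completion. At points of $X$ this leaves $F$ and $F^o$ unchanged and can only enlarge $E$. The theorem in the completion therefore gives the inequality $\le$ in (c), and (3.11) gives the other one.

For uniformly Gâteaux differentiable norms, [17, Proposition 3.5] derives differentiability from a continuous selection of $E$, and [8] describes the Clarke subdifferential when minimizers exist densely. Both statements extend, the second with topological in place of sequential limits.

**Corollary 3.1.** *Let $X$ be a Banach space with $w^*$-LUR dual norm, $f$ admissible, and $Q$ dense in a neighborhood of $x$.*

(a) *If $\sigma(y)\in E(y)$ on $Q$ and $\sigma(y)\xrightarrow{w^*}p$ as $Q\ni y\to x$, then $F$ is strictly Hadamard differentiable at $x$ with derivative $p$.*

(b) *If the infimum defining $F(y)$ is attained at a point $z(y)$ for each $y\in Q$, then*

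$$\partial_CF(x)=\overline{\mathrm{co}}^*\operatorname*{Lim\,sup}_{Q\ni y\to x}\partial g\big(y-z(y)\big).$$

**Proof.** Assertion (a) and the inclusion $\subset$ in (b) follow from (3.7) and (I1). The reverse inclusion follows from Theorem 3.2(d), since $\partial g(y-z(y))\subset E^s(y)$. □

## 4. The error in the pointwise formula

We now return to (1.1) at an individual point. For $h\in X$ put

$$\omega_h(t):=\sup_{\|u\|=1}\frac{\|u+th\|+\|u-th\|-2}{t},\qquad\kappa(h):=\lim_{t\downarrow0}\omega_h(t).$$

The function $\omega_h$ is nondecreasing on $]0,\infty[$ by convexity. The norm is uniformly Gâteaux differentiable exactly when $\kappa\equiv0$. Part (a) below is a quantitative form of the argument of [17], and part (b) shows that it is optimal for every norm and every direction.

**Theorem 4.1.** *Let $X$ be a normed space and $h\in X\setminus\{0\}$.*

(a) *For every admissible $f$ and every $x\in X$,*

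$$M(x;h)-\frac{r(x)}\lambda\,\kappa(h)\le d^-(-F)(x;-h)\le F^o(x;h)\le M(x;h).$$

(b) *There is a concave Lipschitz function $f$ with $r(0)=1$ and $F^o(0;h)=M(0;h)-\kappa(h)/\lambda$.*

*In particular, (1.1) holds for all admissible $f$ if and only if the norm is uniformly Gâteaux differentiable.*

**Proof.** Put $\Delta_t(u):=g(u+th)+g(u-th)-2g(u)$ and $d_\pm:=\|u\pm th\|-\|u\|$. Then

$$\lambda\Delta_t(u)=\|u\|(d_++d_-)+\tfrac12(d_+^2+d_-^2). \tag{4.1}$$

(a) The middle inequality is immediate, and the last one is Proposition 3.1(c). For the first, choose a displacement sequence at $x$ and $b_n\in\partial g(u_n)$ with $\langle b_n,h\rangle\to M(x;h)$ and $\|u_n\|\to\rho\le r(x)$. For $t>0$ we have $g(u_n)-g(u_n-th)\ge t\langle b_n,h\rangle-\Delta_t(u_n)$. Hence (3.3) and (4.1) give

$$\frac{F(x)-F(x-th)}t\ge M(x;h)-\frac{\rho\,\omega_h(2t/\rho)+t\|h\|^2}{\lambda},$$

where the term containing $\rho$ is read as $0$ if $\rho=0$. Let $t\downarrow0$.

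(b) Choose $t_n\downarrow0$ and unit vectors $u_n$ with

$$t_n^{-1}\big(\|u_n+t_nh\|+\|u_n-t_nh\|-2\big)\to\kappa(h).$$

Take $a_n\in\partial g(u_n-t_nh)$ and $b_n\in\partial g(u_n+t_nh)$. Passing to a subsequence, let $\langle a_n,h\rangle\to a$ and $\langle b_n,h\rangle\to b$. By convexity, $\langle b_n-a_n,h\rangle\ge\Delta_{t_n}(u_n)/t_n$. So (4.1) gives $b-a\ge\kappa(h)/\lambda$.

Apply Lemma 3.2 to $\{u_n-t_nh\}$ and $\{a_n\}$. Then $r(0)=1$ and $F^o(0;h)=a$. By Proposition 3.1(a), $\{u_n+t_nh\}$ is also a displacement sequence at $0$. Hence $M(0;h)\ge b\ge F^o(0;h)+\kappa(h)/\lambda$, and equality follows from (a). □

When $\kappa\equiv0$, part (a) gives all the equalities of [17, Theorem 3.2]. That theorem also allows $y$ in the definition of $R(x,\varepsilon)$ to be restricted to a dense set. This does not change $E(x)$, because $\partial g$ is then single-valued and norm-to-weak\* continuous.

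We turn to essential directional smoothness. If a locally Lipschitz function $F$ has this property for the Clarke subdifferential, then constant sequences in [17, Definition 2.1(iii)] give

$$F^o(th;h)\le\frac{d}{dt}F(th)\quad\text{for almost every }t\in[0,1]. \tag{4.2}$$

The next result therefore shows that the hypothesis on the norm in [17, Theorem 3.7] is necessary.

**Proposition 4.1.** *Let $X$ be a normed space. If $\kappa(h)>0$, there is a Lipschitz function $f$ whose envelope does not satisfy (4.2).*

**Proof.** Take $u_n,a_n,b_n$ and $a<b$ from the proof of Theorem 4.1(b). After perturbations tending to $0$ in norm, we may assume $\langle a_n,h\rangle=a$ and $\langle b_n,h\rangle=b$. The numbers $\langle a_n,u_n\rangle$, $\langle b_n,u_n\rangle$ and $K_n:=\max\{\|a_n\|,\|b_n\|\}$ all tend to $1/\lambda$.

Let $T\subset\mathbb R$ be a measurable set such that both $T$ and its complement have positive measure in every open interval. Put $\theta(s):=\int_0^s1_T$ and

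$$f_n(x):=\langle a_n,x\rangle+\theta\big(\langle b_n-a_n,x\rangle\big),\qquad f:=\inf_n\Big[f_n+\frac\lambda2K_n^2\Big].$$

Each increment $f_n(x)-f_n(x')$ lies between $\langle a_n,x-x'\rangle$ and $\langle b_n,x-x'\rangle$. In particular $f_n$ is $K_n$-Lipschitz, so $f$ is Lipschitz, and

$$f_n(x)\le e_\lambda f_n(x)+\frac\lambda2K_n^2\le f_n(x-u_n)+\frac1{2\lambda}+\frac\lambda2K_n^2=f_n(x)+o(1).$$

The value $f_n(th)$ does not depend on $n$, so $F(th)=at+\theta((b-a)t)$. The derivative of this function equals $b$ on a dense set, whence $F^o(th;h)\ge b$ for all $t$. It equals $a$ on a subset of $[0,1]$ of positive measure. □

## 5. Differentiability of the distance function and convexity

For a nonempty closed set $S$ with indicator function $\psi_S$ we have $e_1\psi_S=\frac12d_S^2$. Theorem 3.2 thus applies to distance functions, whether or not nearest points exist.

**Corollary 5.1.** *Let $X$ be a Banach space with $w^*$-LUR dual norm and $S\subset X$ nonempty and closed. On a residual subset $D$ of $X\setminus S$, the function $d_S$ is strictly Hadamard differentiable with derivative of norm one. For every dense subset $Q$ of $D$ and every $x\notin S$,*

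$$\partial_Cd_S(x)=\overline{\mathrm{co}}^*\operatorname*{Lim\,sup}_{Q\ni y\to x}\{D_Hd_S(y)\}.$$

**Proof.** Take $\lambda=1$ and $D:=D_{\psi_S}\setminus S$. Displacement sequences at $y$ satisfy $\|u_n\|\to d_S(y)$, so the elements of $E^s(y)$ have norm $d_S(y)$. Now use Theorem 3.2(b), (3.9), (I1) and the chain rule $\partial_C(\frac12d_S^2)(y)=d_S(y)\,\partial_Cd_S(y)$. □

We come to the question of [17] recalled in the introduction. The answer is positive for sets that admit nearest points from every point [17, Corollary 4.5], so the nonconvex Tchebyshev sets of [29] are not counterexamples. We use a set with convex complement, a device familiar from E. Asplund [1]. The role of Gâteaux derivatives of norm less than one goes back to S. Fitzpatrick [14]. The construction below works for any given norm.

**Theorem 5.1.** (a) *Let $X$ be a Banach space with an infinite-dimensional separable quotient. Then $X$ contains a closed nonconvex set $S$ such that $d_S^2$ is strictly Hadamard differentiable at every point.*

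(b) *Let $X$ be a Banach space with uniformly Gâteaux differentiable norm. Then $X$ is finite-dimensional if and only if every nonempty closed set $S$ for which $\partial_Cd_S^2$ is everywhere single-valued is convex.*

**Proof.** (a) If $q:X\to X/N$ is a quotient map and $S_0\subset X/N$, then $d_{q^{-1}(S_0)}=d_{S_0}\circ q$. So we may assume that $X$ is separable and infinite-dimensional. Let $\{x_j\}_{j\ge1}$ be dense in $\mathbb B_X$, and put

$$\theta(p):=\sum_{j\ge1}2^{-j}\langle p,x_j\rangle^2,\qquad\varphi(x):=\max_{p\in\mathbb B_{X^*}}\big[\langle p,x\rangle-\theta(p)\big].$$

On $\mathbb B_{X^*}$ the function $\theta$ is weak\* continuous and strictly convex, with $0\le\theta\le1$. The function $\varphi$ is convex, even and $1$-Lipschitz, with $\varphi(0)=0$ and $\varphi\ge\|\cdot\|-1$. By Fenchel duality, $\partial\varphi(x)$ is the set of maximizers above, which is a singleton. Hence $\varphi$ is everywhere strictly Hadamard differentiable.

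The set $S:=\{x:\varphi(x)\ge1\}$ is nonempty, closed and symmetric, and it does not contain $0$. So it is not convex.

Let $x\notin S$. The Lipschitz property gives $d_S(x)\ge1-\varphi(x)$. For $\|p\|=1$, the set $S$ contains the half-space $\{z:\langle p,z\rangle\ge1+\theta(p)\}$, and therefore

$$d_S(x)\le1+\theta(p)-\langle p,x\rangle .$$

In infinite dimensions the dual unit sphere is weak\* dense in $\mathbb B_{X^*}$. So the infimum of the right-hand side over that sphere is $1-\varphi(x)$. It follows that $d_S=\max\{1-\varphi,0\}$ on $X$. Thus $d_S^2$ is the composition of $\varphi$ with a $C^1$ function, which proves (a).

(b) In finite dimensions nearest points exist, and [17, Corollary 4.5] gives convexity. Suppose that $X$ is infinite-dimensional. A Banach space with uniformly Gâteaux differentiable norm is a subspace of a weakly compactly generated space [13], and in such a space every separable subspace lies in a complemented separable subspace [25]. Hence $X$ has an infinite-dimensional separable quotient, and (a) applies. □
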